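# Newton Methods for Min-Max Optimization with Stable Hessians or Generalized Linear Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study explicit Newton-type methods for unconstrained convex-concave problems with a saddle point within distance $D$ of the initial point. Suppose that each player's own Hessian block changes by at most a factor of two when that player moves a distance $r\le D$. We show that $\tilde O((D/r)^{2/3})$ gradient and Hessian evaluations then give an $\epsilon$-saddle point. The accuracy and the bounds on the Hessian and its Lipschitz constant enter only through logarithms. This equals the known rate for convex minimization and is optimal, up to logarithms, for deterministic second-order methods.

We then consider averages of convex-concave losses $f_i(a_i^\top x,b_i^\top y)$ whose derivatives of order $q-1$ are Lipschitz, for $q\in\{1,2,3,4\}$. A smoothing of each loss leads to a method that uses $\tilde O(\epsilon^{-2/(3q)})$ exact gradients and possibly sub-sampled Hessians of the smoothed objective. For Lipschitz Hessians the bound is $\tilde O(\epsilon^{-2/9})$. The best previous dimension-free bound is $O(\epsilon^{-2/5})$, and we prove that deterministic second-order methods that query the unsmoothed objective need $\Omega(\epsilon^{-2/7})$ calls.

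## 1 Introduction

Let $f:\mathbb R^m\times\mathbb R^n\to\mathbb R$ be convex in its first argument and concave in its second. We seek an approximate saddle point of
$$\min_{x\in\mathbb R^m}\max_{y\in\mathbb R^n} f(x,y),\tag{1.1}$$
given that an exact one lies within distance $D$ of the initial point. We are especially interested in the generalized linear case
$$f(x,y)=\frac1N\sum_{i=1}^N f_i(a_i^\top x,\;b_i^\top y),\tag{1.2}$$
where each loss $f_i$ is a convex-concave function of two real variables. This form includes the saddle point formulations of linear policy evaluation and instrumental-variable regression.

For smooth problems, extragradient-type methods need $O(\epsilon^{-1})$ gradients [Nemirovski, 2004]. With a Lipschitz Hessian, Monteiro and Svaiter [2012] obtained $\tilde O(\epsilon^{-2/3})$ Newton steps. Lin, Mertikopoulos and Jordan [2022] reached $O(\epsilon^{-2/3})$ without a line search, allowed inexact Hessians, and gave a sub-sampled Newton method for (1.2). The exponent then fell to $4/7$ [Chen et al., 2025], to $1/2$ [Chen et al., 2026b], and to $2/5$ [H. Zhang et al., 2026, X. Zhang et al., 2026, Jiang and Yoon, 2026]. For methods of order $p$ it is $2/(3p-1)$, and there are matching black-box lower bounds [Chen et al., 2026a, Li et al., 2026].

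In convex minimization, a Lipschitz constant often understates what Newton's method can do. For logistic and softmax losses, the Hessian changes by only a constant *factor* on balls of a fixed radius $r$ [Bach, 2010, Karimireddy et al., 2018]. Carmon et al. [2020] minimized such functions to high accuracy with $\tilde O((D/r)^{2/3})$ linear systems, and used smoothing to carry this gain over to nonsmooth regression.

Two difficulties arise for min-max problems. First, stability of each player's Hessian does not directly control the mixed block, which may dominate the Newton system. Second, convolution preserves convex-concavity but has a bias of second order in its width, so it gains nothing from a Lipschitz Hessian. This leads to the following question.

> *Can explicit Newton methods with inexact Hessians solve stable min-max problems as fast as minimization problems, and can they beat the black-box rate on (1.2)?*

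We answer both parts affirmatively. Theorem 3.1 gives the rate $\tilde O((D/r)^{2/3})$ when each player's Hessian block is stable in that player's own variable. The coupling affects only logarithmic factors, and a Hessian error $\tau$ adds $\tilde O(\tau D^2/\epsilon)$ evaluations.

Theorem 4.2 shows that a convex-concave loss on $\mathbb R^2$ with smoothness of integer order $q\le4$ is uniformly within $O(r^q)$ of a stable one. Together, the two results give the following rates (Theorem 4.1).

| $q$ | Lipschitz quantity | Black-box rate for (1.1) | This paper, for (1.2) |
|---|---|---|---|
| 1 | function | $\epsilon^{-2}$ | $\epsilon^{-2/3}$ |
| 2 | gradient | $\epsilon^{-1}$ | $\epsilon^{-1/3}$ |
| 3 | Hessian | $\epsilon^{-2/5}$ | $\epsilon^{-2/9}$ |
| 4 | third derivative | $\epsilon^{-1/4}$ | $\epsilon^{-1/6}$ |

Logarithms are omitted. The last column counts passes over the data and matrix factorizations. It depends on the average smoothness constant of the losses, which can exceed that of $f$. Each pass evaluates smoothed losses defined by two-dimensional integrals. We assume these are computed exactly and do not count their cost. Access beyond the usual oracle is necessary: for $q=3$, deterministic methods that query only $f$, $\nabla f$ and $\nabla^2f$ need $\Omega(\epsilon^{-2/7})$ calls on (1.2) (Theorem 5.1).

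Several ingredients come from earlier work. Our outer loop uses the observation behind the exponent $2/5$, that anchored proximal steps are well predicted by explicit steps. Regularization proportional to the residual appears in Doikov [2023]. Local norms built from the diagonal Hessian blocks go back to Nemirovski [1999], under a joint self-concordance assumption. Smoothing to escape black-box bounds is due to Nesterov [2005], and Karmarkar et al. [2026] exploit structure in a different way for matrix games. Cutting-plane methods [Jiang et al., 2020] also depend logarithmically on $\epsilon$, but take a number of steps proportional to the dimension. Our main additions are the Newton solver under separate stability and the variable-width smoothing that reaches orders three and four.

**Notation and Organization.** We write $z=(x,y)$ and $d=m+n$. Norms are Euclidean or operator norms, and $\|h\|_A^2=h^\top Ah$. The ball $\mathbb B(R)$ has radius $R$ and is centered at the initial point $z_0$. The letters $c,C$ denote positive absolute constants that may change from line to line. Section 2 gives the setting, Section 3 treats stable problems, Section 4 treats (1.2), and Section 5 proves the lower bounds.

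## 2 Preliminaries

We begin with the optimality criterion and the regularity condition.

**Definition 2.1** A point $z=(x,y)$ is an *$\epsilon$-saddle point* if
$$\mathrm{GAP}(z):=\max_{(x',y')\in\mathbb B(D)}\{f(x,y')-f(x',y)\}\le\epsilon .$$

If a saddle point $z^*$ lies in $\mathbb B(D)$, this gap dominates the quantity $f(x,y^*)-f(x^*,y)$ used by Lin et al. [2022].

**Definition 2.2** A convex-concave $f\in C^2$ is *$(r,\nu)$-stable* if, for all $(x,y)$ and all $\|a\|,\|b\|\le r$,
$$\nabla^2_{xx}f(x+a,y)\preceq2\nabla^2_{xx}f(x,y)+\nu I,\qquad-\nabla^2_{yy}f(x,y+b)\preceq-2\nabla^2_{yy}f(x,y)+\nu I .$$

For example, let $g,h$ be logistic or log-sum-exp objectives with data of norm at most one. Then $g(x)+x^\top Ay-h(y)$ is $(c,0)$-stable for every matrix $A$. Any convex-concave function with a $\rho$-Lipschitz Hessian is $(r,\rho r)$-stable for every $r$.

**Assumption 2.3** The function $f$ is $(r,\nu)$-stable with $r\le D$. On $\mathbb B(20D)$, its Hessian has norm at most $\ell$ and is $\rho$-Lipschitz. Some $z^*\in\mathbb B(D)$ satisfies $f(x^*,y)-f(x,y^*)\le\epsilon/16$ for all $(x,y)$.

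Any saddle point in $\mathbb B(D)$ meets the last requirement.

**Condition 2.4 (Inexact Hessian)** Gradients are exact. At each $z\in\mathbb B(20D)$, the Hessian oracle returns a symmetric matrix within distance $\tau$ of $\nabla^2f(z)$.

All these parameters are assumed known, as is a bound $\Delta$ on $|f-f(z_0)|$ over $\mathbb B(D)$. Put
$$\Lambda=2+\frac Dr+\frac{\Delta+(\ell+\nu+\tau)D^2+\rho D^3}{\epsilon},\qquad L=\lceil\log_2\Lambda\rceil .$$
Taylor's formula gives $D\|\nabla f(z_0)\|\le\Delta+\ell D^2/2\le\Lambda\epsilon$.

The operator $F=(\nabla_xf,-\nabla_yf)$ is monotone, and convex-concavity gives
$$f(x,y')-f(x',y)\le\langle F(z),z-z'\rangle .\tag{2.1}$$
Recall that a continuous strongly monotone map on $\mathbb R^d$ has a unique zero. We also use two standard properties of proximal steps [Rockafellar, 1976].

**Lemma 2.5** *Let $G$ be $\beta$-strongly monotone with $\beta\ge0$, and let $w'=w-G(w')$. Then:*

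*(a) $\|G(w)\|^2\ge(1+2\beta)\|G(w')\|^2+\|G(w)-G(w')\|^2$.*

*(b) If $G(\bar z)=0$, then $\|w'-\bar z\|^2\le\|w-\bar z\|^2-\|w'-w\|^2$.*

*Proof.* Expand the squares, using $\langle G(w)-G(w'),G(w')\rangle\ge\beta\|G(w')\|^2$ for (a) and $\langle w-w',w'-\bar z\rangle\ge0$ for (b). ∎

## 3 Algorithm and Convergence Analysis for Stable Problems

### 3.1 Algorithmic scheme

The basic operation, $\mathrm{Newton}(w,\mu,g)$, approximately solves
$$F(w+h)-F(w)+\mu h+g=0.\tag{3.1}$$
It calls the Hessian oracle once, at $w$. With the answer written as $\begin{bmatrix}P&Q\\Q^\top&-R\end{bmatrix}$, it factors$$J=\begin{bmatrix}\kappa(\mu I+P)&Q\\-Q^\top&\kappa(\mu I+R)\end{bmatrix},\qquad\kappa=C_1L^2 .$$
Only the diagonal blocks are inflated. Starting from $h=0$, it repeats
$$h\leftarrow h-J^{-1}\big(F(w+h)-F(w)+\mu h+g\big)$$
$C_3L^3$ times and returns $h$. Here and below, $C_1,C_2,C_3$ are sufficiently large absolute integers, chosen in that order.

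**Algorithm 1** Stable-Newton$(f,z_0,\epsilon)$

- **Initialization:** set $z=z_0$, $\;T=(D/r)^{2/3}+32(\nu+\tau)D^2/\epsilon$, $\;\delta=10^{-3}r$ and $\zeta=r\Lambda^{-C_2}$.
- **for** $k=1,\dots,L+4$ **do**
  - Set $\lambda=2^{L-k}\epsilon/D^2$ and $\Phi(\cdot)=\big(F(\cdot)+\lambda(\cdot-z_0)\big)/(T\lambda)$.
  - **repeat** $\lceil4T\rceil$ times:
    - **STEP 1:** Define $G(\cdot)=(\cdot)+\Phi(\cdot)-z$ and set $w=z-\Phi(z)$.
    - **STEP 2:** While $\|G(w)\|>\zeta$, set $\gamma=\|G(w)\|/\delta$ and $\mu=\lambda+T\lambda(1+\gamma)$, and update $w\leftarrow w+\mathrm{Newton}(w,\mu,T\lambda G(w))$.
    - **STEP 3:** Set $z=w$.
- **Output:** $z$.

Each phase $k$ runs the proximal point method on a regularized operator. Step 1 predicts the proximal point and Step 2 corrects it. Every parameter is given by a formula, so there is no line search.

### 3.2 Convergence analysis

**Theorem 3.1** *Under Assumption 2.3 and Condition 2.4, Algorithm 1 returns $z\in\mathbb B(3D)$ with $\|\nabla f(z)\|\le\epsilon/(4D)$ and $\mathrm{GAP}(z)\le\epsilon$. It uses $O(TL^2)$ Hessians and factorizations and $O(TL^5)$ gradients, all at points of $\mathbb B(20D)$, where*
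$$T=\Big(\frac Dr\Big)^{2/3}+\frac{32(\nu+\tau)D^2}{\epsilon}.$$

**Remark 3.2** For $\nu=\tau=0$, the cost is polylogarithmic in $1/\epsilon$. For a globally Lipschitz Hessian, taking $\nu=\rho r$ and optimizing $r$ recovers the known exponent $2/5$. The dependence on $\tau$ agrees, up to logarithms, with Agafonov et al. [2024].

After translating and rescaling, we assume for the rest of this section that $z_0=0$ and $r=1\le D$. Every $\mu$ used by the algorithm satisfies
$$\mu\ge\max\{2(\nu+\tau),\;\epsilon/(16D^2)\}.$$
Fix such a $\mu$ for the next three lemmas, and put $\varphi=f/\mu$. Define
$$H_x=I+\nabla^2_{xx}\varphi,\quad H_y=I-\nabla^2_{yy}\varphi,\quad H=\begin{bmatrix}H_x&0\\0&H_y\end{bmatrix},\quad W=\begin{bmatrix}0&\nabla^2_{xy}\varphi\\-\nabla^2_{yx}\varphi&0\end{bmatrix}.$$
Write $\|h\|_w=\|h\|_{H(w)}$, so that $\|h\|_w\ge\|h\|$. Since $\nu/\mu\le1/2$, stability gives
$$H_x(x+a,y)\preceq2H_x(x,y),\quad H_y(x,y+b)\preceq2H_y(x,y)\qquad\text{for }\|a\|,\|b\|\le1.\tag{3.2}$$

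The first lemma uses convex-concavity to control one player's curvature when the other player moves.

**Lemma 3.3** *If $\|z-w\|_w\le1$, then $H(z)\preceq32H(w)$. If $\|z-w\|_w\le1/6$, then also $H(w)\preceq32H(z)$.*

*Proof.* Write $w=(x,y)$ and $z=w+(a,b)$. Fix a unit vector $e\in\mathbb R^m$ and let
$$k(y')=1+\varphi(x+e,y')+\varphi(x-e,y')-2\varphi(x,y')=\int_{-1}^1(1-|s|)\,e^\top H_x(x+se,y')e\,ds .$$
By (3.2), $k(y')$ is within a factor of two of $e^\top H_x(x,y')e$. The function $k+2\varphi(x,\cdot)$ is concave, so
$$k(y+b)+k(y-b)-2k(y)\le2\big[2\varphi(x,y)-\varphi(x,y+b)-\varphi(x,y-b)\big]\le4b^\top H_y(w)b\le4 .$$
Since $k\ge0$ and $H_x\succeq I$, this gives $H_x(x,y+b)\preceq16H_x(w)$. By (3.2), $H_x(z)\preceq32H_x(w)$. The argument for $H_y$ is symmetric.

If $\|z-w\|_w\le1/6$, then $\|z-w\|_z\le\sqrt{32}/6<1$, and we may exchange $z$ and $w$. ∎

Next we control the mixed block by a dyadic argument of the type introduced by Zygmund [1945].

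**Lemma 3.4** *If $w\in\mathbb B(19D)$ and $\|z-w\|_w\le1/6$, then*
$$\|H(w)^{-1/2}(W(z)-W(w))H(w)^{-1/2}\|\le CL .$$

*Proof.* Fix $a,b$ with $\|a\|_{H_x(w)}=\|b\|_{H_y(w)}=1$. For $0<\eta\le1/4$, define
$$\Theta_\eta(x,y)=\eta^{-2}\big[\varphi(x+\eta a,y+\eta b)-\varphi(x,y+\eta b)-\varphi(x+\eta a,y)+\varphi(x,y)\big].$$
This is the average of $a^\top\nabla^2_{xy}\varphi\,b$ over a square of side $\eta$.

Differentiate in $x$ and pair the terms that have the same second argument. Each pair is an integral of $\nabla^2_{xx}\varphi\,a$ over an interval of length $\eta$. The derivative in $y$ is expressed in the same way through $\nabla^2_{yy}\varphi\,b$. By Lemma 3.3, $\Theta_\eta$ is therefore $(C/\eta)$-Lipschitz in $\|\cdot\|_w$ on the set $\|\cdot-w\|_w\le1/2$. In particular, $|\Theta_{1/4}(z)-\Theta_{1/4}(w)|\le C$.

Let $v\in\{z,w\}$ and $\eta\le1/8$. Subdividing the square shows that $\Theta_{2\eta}(v)$ is the average of $\Theta_\eta$ at four points within $\|\cdot\|_w$-distance $\sqrt2\eta$ of $v$. Hence $|\Theta_{2\eta}(v)-\Theta_\eta(v)|\le C$. Finally, $\rho/\mu\le16\Lambda$ gives
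$$|\Theta_\eta(v)-a^\top\nabla^2_{xy}\varphi(v)b|\le C\Lambda\eta .$$
Halve $\eta$ a total of $L$ times, starting from $1/4$, and add these estimates. ∎

**Lemma 3.5** *Let $w\in\mathbb B(19D)$ and $\|g\|\le\delta\mu$, and let $h^*$ solve (3.1). The iterates $h_i$ of $\mathrm{Newton}(w,\mu,g)$ satisfy $\|h_i\|\le1/6$ and $\|h_i-h^*\|\le(1-c/\kappa)^i$.*

*Proof.* After division by $\mu$, the left side of (3.1) has Jacobian $(H+W)(w+h)$. Take the inner product of (3.1) with $h^*$. Since $W$ is skew, Lemma 3.3 gives
$$\tfrac1{32}\|h^*\|_w\min\{\|h^*\|_w,\tfrac16\}\le\int_0^1h^{*\top}H(w+sh^*)h^*\,ds=-\langle g,h^*\rangle/\mu\le\delta\|h^*\|_w .$$
Thus $\|h^*\|_w\le32\delta$.

Write $J/\mu=\kappa\tilde H+\tilde W$, with $\tilde H$ symmetric and $\tilde W$ skew. These matrices are within distance $1/2$ of $H(w)$ and $W(w)$. In particular, $\frac12H(w)\preceq\tilde H\preceq\frac32H(w)$. Consider the ellipsoid
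$$\mathcal E=\{h:\|h-h^*\|_{\tilde H}\le\|h^*\|_{\tilde H}\}.$$
It contains $0$, and its points satisfy $\|h\|_w\le32(1+\sqrt3)\delta<1/6$.

For $h\in\mathcal E$, let $E$ be the average of $H+W-\tilde W$ along the segment from $w+h^*$ to $w+h$. The next iterate satisfies
$$h^+-h^*=(\kappa\tilde H+\tilde W)^{-1}(\kappa\tilde H-E)(h-h^*).$$
Change coordinates so that $\tilde H=I$. By Lemmas 3.3 and 3.4, the symmetric part of $E$ is at least $I/48$, and $\|E\|\le CL$. Skew-symmetry gives $\|(\kappa I+\tilde W)^{-1}\|\le1/\kappa$. Therefore, for large $C_1$,
$$\|h^+-h^*\|^2_{\tilde H}\le\Big(1-\frac1{24\kappa}+\frac{CL^2}{\kappa^2}\Big)\|h-h^*\|^2_{\tilde H}\le\Big(1-\frac1{48\kappa}\Big)\|h-h^*\|^2_{\tilde H}.$$
The iterates stay in $\mathcal E$. The claim follows from $\tilde H\succeq I/2$ and $\sqrt2\|h^*\|_{\tilde H}\le1$ in the original coordinates. ∎

We now turn to the outer loops. Let $z_\lambda$ be the zero of $\Phi$. By (2.1) and Assumption 2.3,
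$$\lambda\langle z_\lambda,z_\lambda-z^*\rangle\le\epsilon/16\le\lambda D^2 ,$$
so $\|z_\lambda\|\le2D$. Since $\Phi$ is $(1/T)$-strongly monotone,
$$\|z\|\le2D+T\|\Phi(z)\|\qquad\text{for every }z.\tag{3.3}$$

**Lemma 3.6** *Suppose that $\|\Phi(z)\|\le6D/T$ in Step 1. Let $\bar z$ be the zero of $G$, and put $e=\|\Phi(z)-\Phi(\bar z)\|$. Then Step 2 makes $O(L+e^2)$ calls to* Newton, *all with $w\in\mathbb B(15D)$.*

*Proof.* Since $\bar z=z-\Phi(\bar z)$, the initial $w$ is at distance $e$ from $\bar z$. Lemma 2.5(a) and (3.3) give $e\le6D$ and $\|\bar z\|\le8D$. The map $G$ is $17\Lambda$-Lipschitz on $\mathbb B(20D)$.

Consider a call with $w\in\mathbb B(15D)$. The choice of $\gamma$ ensures $\|g\|\le\delta\mu$. For $w'=w+h^*$, equation (3.1) reads $G(w')+\gamma(w'-w)=0$. Put
$$\theta=\|w'-w\|/\delta=\|G(w')\|/\|G(w)\| .$$
Lemma 2.5(b), applied to $G/\gamma$, gives $\|w'-\bar z\|^2\le\|w-\bar z\|^2-\theta^2\delta^2$.

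By Lemma 3.5, the computed point $w^+$ is within $\zeta'=\Lambda^{-C'}$ of $w'$, where $C'$ can be made as large as we wish by increasing $C_3$. As $\|G(w)\|>\zeta$, we can thus ensure
$$\|G(w^+)\|\le(\theta+0.1)\|G(w)\|,\qquad\|w^+-\bar z\|^2\le\|w-\bar z\|^2-(\theta^2-0.1)\delta^2 .$$
The potential $\Pi(w)=\ln\|G(w)\|+\|w-\bar z\|^2/\delta^2$ then changes by at most
$$\ln(\theta+0.1)-\theta^2+0.1\le\theta-\theta^2-0.8<-\tfrac12 .$$
Initially $\Pi\le C(L+e^2)$, and $\Pi>\ln\zeta$ while the loop continues. This bounds the number of calls by $O(L+e^2)=O(\Lambda^2)$.

Each call increases $\|w-\bar z\|$ by at most $\zeta'$. By induction, this distance stays below $e+1\le7D$ during all these calls. This justifies the assumption $w\in\mathbb B(15D)$. ∎

**Proof of Theorem 3.1.** We show that each phase ends with
$$\|F(z)+\lambda z\|\le\lambda D.\tag{3.4}$$
This holds at $z=0$ for the value $\lambda=2^L\epsilon/D^2$ corresponding to $k=0$. By (3.3), it implies $\|z\|\le3D$. After $\lambda$ is halved, the next phase therefore starts with $\|\Phi(z)\|\le5D/T$.

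Let $z^j$ be the iterates of that phase, with $\bar z^j$ and $e_j$ as in Lemma 3.6, and put $s_j=\|\Phi(z^j)\|$. The stopping rule says that $(z^{j+1}-\bar z^j)+(\Phi(z^{j+1})-\Phi(\bar z^j))$ has norm at most $\zeta$. The two summands have nonnegative inner product. Together with Lemma 2.5(a), this gives
$$s_{j+1}\le\|\Phi(\bar z^j)\|+\zeta,\qquad(1+2/T)\|\Phi(\bar z^j)\|^2+e_j^2\le s_j^2 .\tag{3.5}$$
Hence $s_j\le(1+2/T)^{-j/2}\,5D/T+j\zeta$.

We have $1\le T\le33\Lambda$ and $(1+2/T)^T\ge3$. For large $C_2$, it follows that $s_j\le6D/T$ throughout the phase and $s_{\lceil4T\rceil}\le D/T$. This proves (3.4).

Telescoping (3.5) and using $T\ge D^{2/3}$ gives
$$\sum_je_j^2\le s_0^2+\sum_j(2\zeta s_j+\zeta^2)\le26D^2/T^2\le26T .$$
By Lemma 3.6, each phase makes $O(TL)$ calls to Newton. There are $L+4$ phases, which gives the stated counts.

In the last phase $\lambda=\epsilon/(16D^2)$, so $\|F(z)\|\le4\lambda D=\epsilon/(4D)$. The gap bound follows from (2.1) and $\|z\|\le3D$. ∎

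## 4 Generalized Linear Min-Max Optimization

We now consider (1.2). By rescaling the losses, we assume $\|a_i\|,\|b_i\|\le1$. Call a function *$(q,M)$-smooth* if its derivative of order $q-1$ is globally $M$-Lipschitz, with $M>0$. For $q=1$, this means that the function itself is Lipschitz.

### 4.1 Algorithmic scheme

Let $\xi,\xi'$ be independent with density $p(\xi)\propto(1+\xi^2)^{-4}$. For a $(q,1)$-smooth convex-concave $\phi:\mathbb R^2\to\mathbb R$, put
$$\Gamma(s,t,\sigma,\omega)=\mathbb E\,\phi(s+\sigma\xi,\;t+\omega\xi').$$
For $q\in\{1,2\}$, define $\mathcal S\phi(s,t)=\Gamma(s,t,1,1)$. For $q\in\{3,4\}$, let each player choose a smoothing width:
$$\mathcal S\phi(s,t)=\min_{\sigma\in\mathbb R}\max_{\omega\in\mathbb R}\Big\{\Gamma(s,t,\sigma,\omega)+\frac K2(\sigma-1)^2-\frac K2(\omega-1)^2\Big\},\tag{4.1}$$
where $K$ is a large absolute constant. A player's width shrinks where that player's curvature is large, which is where a fixed width would cause a large bias. Convex-concavity survives because the expectation is jointly convex in location and width. This joint convexity is familiar from variational inference [Challis and Barber, 2013].

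For a $(q,M)$-smooth $\phi$ and a radius $r$, let $\varrho=C_4r$ with $C_4$ a large absolute constant, and define
$$\psi(\cdot)=\frac{\phi(\varrho\,\cdot)}{M\varrho^q},\qquad\tilde\phi(\cdot)=M\varrho^q(\mathcal S\psi)(\cdot/\varrho).\tag{4.2}$$

**Algorithm 2** Smoothed-Newton$(f,z_0,\epsilon)$

- **Input:** $(q,M_i)$-smooth losses $f_i$, with average constant $\bar M=\frac1N\sum_iM_i$.
- **STEP 1:** Set $r=\min\{D,\,c(\epsilon/\bar M)^{1/q}\}$ for a small absolute constant $c$.
- **STEP 2:** Define $\tilde f(x,y)=\frac1N\sum_i\tilde f_i(a_i^\top x,b_i^\top y)$ by (4.2).
- **Output:** Stable-Newton$(\tilde f,z_0,\epsilon/2)$, with $\nu=0$.

A gradient or Hessian of $\tilde f$ takes one pass over the data. The smoothing of each loss is a computation in two variables, whatever the dimension $d$.

### 4.2 Convergence analysis

For $q\ge3$, let $B_i$ bound $\|\nabla^2f_i(a_i^\top x,b_i^\top y)\|$ over $\mathbb B(20D)$. For $q\le2$, set $B_i=0$. Let $\bar B$ be the average of the $B_i$. In this section, $\tilde O$ hides powers of $\log\big(2+(\Delta+\bar BD^2+\bar MD^q)/\epsilon\big)$.

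**Theorem 4.1** *Let $q\in\{1,2,3,4\}$. Suppose that each $f_i$ is convex-concave and $(q,M_i)$-smooth, that $\|a_i\|,\|b_i\|\le1$, and that $f$ has a saddle point in $\mathbb B(D)$. Then Algorithm 2 returns an $\epsilon$-saddle point of $f$ using $\tilde O(T_q)$ factorizations, exact gradients of $\tilde f$ and Hessians of $\tilde f$, where*
$$T_q=1+\Big(\frac{\bar MD^q}{\epsilon}\Big)^{\frac2{3q}} .$$
*The Hessians may have error $\tau=T_q\epsilon/D^2$.*

The proof rests on the following shape-preserving approximation theorem.

**Theorem 4.2** *Let $\phi:\mathbb R^2\to\mathbb R$ be convex-concave and $(q,M)$-smooth, with $q\in\{1,2,3,4\}$. For every $r>0$, the function $\tilde\phi$ in (4.2) is convex-concave and $C^3$, and:*

*(a) $|\tilde\phi-\phi|\le CMr^q$ everywhere.*

*(b) $\tilde\phi$ is $(r,0)$-stable.*

*(c) At every point, $\|\nabla^2\tilde\phi\|+r\|\nabla^3\tilde\phi\|\le C(Mr^{q-2}+\|\nabla^2\phi\|)$. The last term is omitted when $q\le2$.*

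**Remark 4.3** The theorem does not extend to $q\ge5$. The function $s^4$ is $(q,M)$-smooth for all $q\ge5$ and $M>0$. Comparing its second differences at $0$ with steps $r$ and $r/4$ shows that any $(r,0)$-stable approximation has uniform error at least $cr^4$.

*Proof of Theorem 4.2.* By scaling, it suffices to take $M=1$ and study $\hat\phi=\mathcal S\phi$. We show that it is convex-concave, satisfies (a) and (c) with $r=1$, and obeys
$$|\hat\phi_{sss}|\le C_0\hat\phi_{ss},\qquad|\hat\phi_{ttt}|\le-C_0\hat\phi_{tt}\tag{4.3}$$
for an absolute constant $C_0$. With $C_4=2C_0$, Grönwall's inequality then gives (b). By symmetry, we only need the first inequality in (4.3).

The density $p$ is even and has six finite moments. It satisfies
$$|p'|\le4p,\qquad|(\xi p)'|\le7p,\qquad\xi p=-(\pi p)',\quad\text{where }\pi(\xi)=(1+\xi^2)/6.\tag{4.4}$$
Differentiating the kernel shows that $\Gamma$ is $C^\infty$ on $\{\sigma,\omega>0\}$.

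*The cases $q=1,2$.* Averaging preserves convex-concavity. Part (a) follows from the Lipschitz bound, or from Taylor's formula and $\mathbb E\xi=0$. Part (c) follows by placing $q$ derivatives on $\phi$ and the rest on the kernel.

A second difference of $\phi$ in $s$ is nonnegative. By (4.4), the $s$-derivative of its average is at most four times that average in absolute value. Dividing by the squared step and letting the step tend to zero gives (4.3).

*The cases $q=3,4$: shape and error.* Let $\bar\Gamma$ be the expression in braces in (4.1). It is convex in $(s,\sigma)$ and concave in $(t,\omega)$, and strongly so in the widths. The optimal widths are therefore unique, the minimum and maximum commute, and $\hat\phi$ is convex-concave.

Taking $\sigma=0$ and applying Jensen's inequality in $t$ gives $\hat\phi\le\phi+K/2$. Symmetrically, $\hat\phi\ge\phi-K/2$. This proves (a).

*The optimal widths.* Put $u=\phi_{ss}\ge0$ and $v=-\phi_{tt}\ge0$. Inside expectations, these functions are evaluated at $(s+\sigma\xi,t+\omega\xi')$. Integration by parts using (4.4) gives $\Gamma_\sigma=\sigma A$ and $\Gamma_\omega=-\omega A'$, where $A=\mathbb E[\pi(\xi)u]$ and $A'=\mathbb E[\pi(\xi')v]$. The optimal widths thus satisfy
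$$1/\sigma=1+A/K,\qquad1/\omega=1+A'/K.\tag{4.5}$$
They lie in $(0,1]$ and are smooth functions of $(s,t)$ by the implicit function theorem.

The functions $\sqrt{1+u}$ and $\sqrt{1+v}$ are 1-Lipschitz. For $q=3$, this follows from $\|\nabla u\|\le1$. For $q=4$, it follows from Glaeser's inequality $\|\nabla u\|^2\le2u$, which holds for any nonnegative function with a 1-Lipschitz gradient.

Let $U,V\ge1$ be the values of $\sqrt{1+u},\sqrt{1+v}$ at $(s,t)$. At the random point, these functions are within a factor $1+\|(\xi,\xi')\|$ of $U$ and $V$. Put $\alpha=\Gamma_{ss}=\mathbb Eu$. With constants independent of $K$, we obtain
$$1+\alpha\;\asymp\;1+A\;\asymp\;1+\mathbb E[\xi^2u]\;\asymp\;U^2,\qquad\mathbb E\big[(1+\|(\xi,\xi')\|)^3\|\nabla u\|\big]\le CU.\tag{4.6}$$
The analogous bounds hold for $v$ and $V$. In particular, the gradient of $A$ in its four variables has norm at most $CU$.

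Let dots denote derivatives of the optimal widths along a unit direction $e$ of the $(s,t)$-plane. Differentiate (4.5) and use $\sigma U/K=U/(K+A)\le C/\sqrt K$. This gives
$$|\dot\sigma|\le\frac{C\sigma}{\sqrt K}(1+|\dot\sigma|+|\dot\omega|),$$
and likewise for $\dot\omega$. For large $K$, we conclude that
$$|\dot\sigma|\le\sigma\le1,\qquad|\dot\omega|\le\omega\le1.\tag{4.7}$$

*Derivatives of $\hat\phi$.* Put $\hat e=(e,\dot\sigma,\dot\omega)$. Differentiating the optimality conditions shows that $\nabla^2\bar\Gamma[\hat e,\cdot]$ vanishes on both width directions. Consequently,
$$\partial_e^2\hat\phi=\nabla^2\Gamma[\hat e,(e,0,0)]=\nabla^2\bar\Gamma[\hat e,\hat e],\qquad\partial_e^3\hat\phi=\nabla^3\Gamma[\hat e,\hat e,\hat e].\tag{4.8}$$
Every third derivative of $\phi$ is, up to sign, a component of $\nabla u$ or $\nabla v$. By (4.6) and (4.7), both quantities in (4.8) are therefore bounded in absolute value by
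$$C(\|\nabla^2\phi(s,t)\|+U+V)\le C(1+\|\nabla^2\phi(s,t)\|).$$
This proves (c).

*Stability.* Take $e=(1,0)$. By the vanishing property just noted, $\hat\phi_{ss}=\nabla^2\bar\Gamma[\hat e,(1,0,\dot\sigma,-\dot\omega)]$. Expanding gives
$$\hat\phi_{ss}=\alpha+2\dot\sigma\,\mathbb E[\xi u]+\dot\sigma^2\big(K+\mathbb E[\xi^2u]\big)+\dot\omega^2\big(K+\mathbb E[\xi'^2v]\big).$$

We claim that $(\mathbb E[\xi u])^2\le C\alpha$. If $\alpha\le1$, this follows from Cauchy–Schwarz and (4.6). If $\alpha\ge1$, it follows from $|\mathbb E[\xi u]|=\sigma|\mathbb E[\pi(\xi)u_s]|\le CU$. The cross term is thus at most $\alpha/2+C\dot\sigma^2$ in absolute value. For large $K$,
$$\hat\phi_{ss}\ge c\,(\alpha+U^2\dot\sigma^2+V^2\dot\omega^2).\tag{4.9}$$

On the other hand, (4.8) gives
$$\hat\phi_{sss}=\mathbb E\big[u_s(1+\dot\sigma\xi)^3+3u_t(1+\dot\sigma\xi)^2\dot\omega\xi'-3v_s(1+\dot\sigma\xi)(\dot\omega\xi')^2-v_t(\dot\omega\xi')^3\big].$$
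Grouping by degree in $(\dot\sigma,\dot\omega)$ and using (4.6) and (4.7), we get
$$|\hat\phi_{sss}|\le|\alpha_s|+3|\dot\sigma\alpha_\sigma|+3|\dot\omega\alpha_\omega|+C\big(U\dot\sigma^2+U|\dot\sigma\dot\omega|+V\dot\omega^2\big),$$
where the subscripts on $\alpha$ denote partial derivatives. The last group is at most $C\hat\phi_{ss}$ by (4.9).

For the other terms, differentiate the kernel in $\alpha=\mathbb Eu$. Since $u\ge0$, (4.4) gives
$$|\alpha_s|\le4\alpha/\sigma,\qquad|\alpha_\sigma|\le7\alpha/\sigma,\qquad|\alpha_\omega|\le7\alpha/\omega .$$
By (4.7), the two middle terms are at most $C\alpha$. If $\alpha\le1$, then $1/\sigma\le C$ by (4.5) and (4.6), so $|\alpha_s|\le C\alpha$. If $\alpha\ge1$, then $|\alpha_s|\le CU\le C\alpha$. Comparison with (4.9) proves (4.3). ∎

**Proof of Theorem 4.1.** By Theorem 4.2(a) and the choice of $r$, we have $|\tilde f-f|\le\epsilon/64$ everywhere. A saddle point $z^*$ of $f$ therefore satisfies $\tilde f(x^*,y)-\tilde f(x,y^*)\le\epsilon/32$ for all $(x,y)$.

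We have $\nabla^2_{xx}\tilde f=\frac1N\sum_i(\tilde f_i)_{ss}\,a_ia_i^\top$, and similarly for $y$. Since $\|a_i\|,\|b_i\|\le1$, part (b) shows that $\tilde f$ is $(r,0)$-stable. Put
$$\tilde B_i=B_i+M_ir^{q-2},\qquad\tilde B=\frac1N\sum_i\tilde B_i .$$
Part (c) gives $\ell\le C\tilde B$ and $\rho\le C\tilde B/r$.

Assumption 2.3 thus holds for $\tilde f$ at accuracy $\epsilon/2$. The corresponding $\Lambda$ is polynomial in $2+(\Delta+\bar BD^2+\bar MD^q)/\epsilon$, and $T=O(T_q)$. Theorem 3.1 gives the counts. The gap of the output for $f$ is at most $\epsilon/2+\epsilon/32$. ∎

### 4.3 Sub-sampled Hessians

As in Xu et al. [2020] and Lin et al. [2022], the Hessian oracle can be built by sampling. For each call, draw $S$ fresh independent indices with probabilities $\tilde B_i/(N\tilde B)$. Return the average of the matrices
$$(\tilde B/\tilde B_i)\,\nabla^2_z\big[\tilde f_i(a_i^\top x,b_i^\top y)\big].$$

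**Theorem 4.4** *Under the assumptions of Theorem 4.1, let $n_H=\tilde O(T_q)$ be its bound on the number of Hessian calls, and let $\eta\in(0,1)$. If*
$$S\ge C\Big(\frac{\tilde BD^2}{T_q\epsilon}\Big)^2\log\frac{2dn_H}{\eta},$$
*then the conclusion of Theorem 4.1 holds with probability at least $1-\eta$.*

*Proof.* We use the matrix Hoeffding inequality [Tropp, 2012, Theorem 1.3]. It implies that the average of $S$ independent symmetric $d\times d$ matrices of norm at most $b$ deviates from its mean by more than $\tau$ with probability at most $2d\exp(-S\tau^2/(32b^2))$.

If all earlier estimates were accurate, the current query lies in $\mathbb B(20D)$. There the samples are unbiased and have norm at most $C\tilde B$. A union bound over the first inaccurate call finishes the proof. ∎

For $q=3$ and fixed problem constants, each of the $\tilde O(\epsilon^{-2/9})$ Hessians needs $\tilde O(\epsilon^{-14/9}\log(d/\eta))$ samples, regardless of $N$.

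## 5 Lower Bounds

We now consider deterministic algorithms that start at $z_0=0$ and learn about $f$ only by querying $(f,\nabla f,\nabla^2f)$. The proofs use the standard resisting oracle for chain functions [Arjevani et al., 2019]. Part (a) is a counterpart of the ball-oracle bound of Carmon et al. [2020]. For part (b), compare the constrained construction of Chen et al. [2026a].

**Theorem 5.1** *Let $N\ge2$, and consider any such algorithm that makes fewer than $N$ queries.*

*(a) There is an $f$ on $\mathbb R^{2N}\times\mathbb R$ satisfying Assumption 2.3 with an exact saddle point, $\nu=0$, $D/r=O(N^{3/2}\log N)$ and $\Lambda=N^{O(1)}$, for which the output is not an $\epsilon$-saddle point.*

*(b) There is an instance of Theorem 4.1 on $\mathbb R^{2N}\times\mathbb R^{2N}$, with $q=3$, $D=1$ and $\bar M=O(1)$, for which the output has gap at least $cN^{-7/2}$.*

Part (a) shows that the term $(D/r)^{2/3}$ in Theorem 3.1 is optimal up to logarithms. Part (b) gives the bound $\Omega(\epsilon^{-2/7})$ stated in the introduction.

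*Proof.* Both instances use orthonormal vectors $v_1,\dots,v_N$ and coordinates $s_i=v_i^\top x$, together with a constant $s_0>0$. The second also uses orthonormal $u_1,\dots,u_N$ and $t_i=u_i^\top y$. The $i$-th term depends on $s_{i-1}-s_i$ and, in (b), on $t_i$. Its value and first two derivatives vanish when these arguments are zero.

We may assume there are exactly $N-1$ queries, and we treat the output as query $N$. At query $k$, choose $v_k$ orthogonal to the earlier $v_i$ and to the $x$-parts of the first $k$ queries. Choose $u_k$ similarly. All terms with $i>k$ then vanish to second order at query $k$, so the answer does not depend on later choices. The output has $s_N=0$.

*(a)* Let $b=\lceil C\log N\rceil$ and $s_0=Nb$. Let $\chi\in C^2$ vanish on $(-\infty,0]$ and satisfy $\chi''(s)=2^{\min\{s,b\}}-1$ for $s\ge0$. Put
$$g(x)=\sum_{i=1}^N\chi(s_{i-1}-s_i)+2\|x\|^2,\qquad f(x,y)=g(x)-y^2 .$$
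With $d_i=\nabla(s_{i-1}-s_i)$, the Hessian of $g$ is
$$\sum_i(1+\chi'')d_id_i^\top+\Big(4I-\sum_id_id_i^\top\Big).$$
The second matrix is constant and positive semidefinite, and $\|d_i\|\le\sqrt2$. Hence $f$ is $(1/2,0)$-stable.

Let $D=N^{3/2}b$ and $\epsilon=D^2$, so that $\Lambda=N^{O(1)}$. Since $g(s_0\sum_iv_i)=2D^2$, the minimizer of $g$ has norm at most $D$. At the output, some difference $s_{i-1}-s_i$ is at least $b$. For large $C$, this gives $g\ge\chi(b)\ge2^{b-3}\ge4D^2$. The gap is therefore at least $2\epsilon$.

*(b)* Let $k(\theta)=2e^{-\theta^2}$ and $t_-=\max\{-t,0\}$. For a large absolute constant $K$, put
$$\phi(s,t)=K|s|^3+ts^2-t_-^3\big(K+k(s/t)\big),$$
where the last term is zero for $t\ge0$. The function $t_-^3k(s/t)$ is smooth away from the origin and homogeneous of degree three. It follows that $\phi$ has a Lipschitz Hessian and vanishes to second order at the origin.

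For $t\ge0$, we have $\phi_{ss}\ge0$ and $\phi_{tt}=0$. For $t<0$ and $\theta=s/|t|$,
$$\phi_{ss}=|t|\big(6K|\theta|-2-k''\big),\qquad\phi_{tt}=-|t|\big(6K+6k-4\theta k'+\theta^2k''\big).$$
All terms involving $k$ are bounded, and $k''(0)=-4$. Hence $\phi$ is convex-concave for large $K$.

Let $s_0=(2N)^{-1/2}$ and $f=\frac1N\sum_i\phi\big((s_{i-1}-s_i)/2,\;t_i\big)$. Put $x^*=s_0\sum_iv_i$ and $y'=s_0\sum_iu_i$. Then $(x^*,0)$ is a saddle point, $\|(x^*,y')\|=1$, and $f(x^*,\cdot)\le0$. At the output, Cauchy–Schwarz gives
$$\mathrm{GAP}\ge f(x,y')\ge\frac{s_0}{4N}\sum_{i=1}^N(s_{i-1}-s_i)^2\ge\frac{s_0^3}{4N^2}=\frac{N^{-7/2}}{8\sqrt2}.\qquad∎$$

## 6 Conclusions

Under Hessian stability, unconstrained convex-concave problems have the same deterministic second-order complexity as convex minimization, up to logarithms. Generalized linear problems can be brought into this class by smoothing each loss. For losses with Lipschitz Hessians, the resulting method takes $\tilde O(\epsilon^{-2/9})$ passes, fewer than any deterministic second-order method that sees only the original objective.

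We do not know whether the exponents $2/(3q)$ are optimal among methods that may smooth the losses. Other open directions are constraints, losses that depend on several linear forms per player, and the cost of evaluating the smoothing for losses given only by an oracle. We have not optimized the constants or logarithmic factors, and we make no claim about practical performance.
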